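# Online Topology Identification When the Edge Weights Vary Arbitrarily Fast

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for tracking the causality graph of a vector autoregressive (VAR) model require its coefficients to vary slowly, change rarely, or follow a stochastic model. This paper shows that the graph can be identified without any such requirement. For a stable Gaussian network with $N$ nodes, order $P$, bounded in-degree and unknown constant innovation variances, the weights may change size and sign at every sample. An online algorithm whose cost per update scales as $N^2P$ then finds every edge of root-mean-square weight at least $\theta$, and no false edge, from $4P+\tilde O(\theta^{-4})\log(NP)$ samples. If the weights move by at most $\nu$ per sample and $P$ is fixed, the optimal sample size is $(\theta^{-2}+\theta^{-4}\min\{1,\nu/\theta\})\log N$, up to powers of $\log(1/\theta)$. Fast variation also forces a superpolynomial dependence on the in-degree, and identification becomes impossible if the innovation variances vary freely too.

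## I. Introduction

The support of the coefficients of a VAR model defines a directed causality graph. When the coefficients are constant, sparse regression recovers this graph from a number of samples logarithmic in the network size [2], [3]. In many networks, however, the strength of an interaction fluctuates much faster than the wiring does.

Methods for time-varying models first estimate the coefficients locally and then read off their support. Ding, Qiu and Chen [4] prove support recovery when the covariances are twice differentiable in rescaled time. Safikhani and Shojaie [5] treat piecewise-constant coefficients with well-separated changes. Zaman, Lopez Ramos, Romero and Beferull-Lozano [1] introduced the online algorithms TISO and TIRSO, with costs $O(N^2P)$ and $O(N^3P^2)$ per update; see also [6]. Their tracking bounds grow with the displacement of the instantaneous minimizers [1, Ths. 5 and 6] and do not concern the support.

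A second line of work models the variation. Huang et al. [7] prove identifiability from fourth moments when the coefficients are independent autoregressions. Hermann and Holzmann [8] select variables when the coefficients are i.i.d. and independent of the regressors, with more samples than variables. Chudik, Pesaran and Sharifvaghefi [9] allow unstable coefficients but select variables through their average effect. To the best of our knowledge, no earlier result recovers the graph for arbitrary weight sequences.

This paper determines how the difficulty of identifying the graph depends on the speed of the weights.

**(R1)** The graph can be identified and tracked online at *any* speed, at a cost per update that scales like that of TISO. No incoherence or faithfulness condition is needed.

**(R2)** For fixed in-degree, order and stability margin, the optimal sample size is as follows, up to powers of $\log(1/\theta)$.

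| Drift per sample | Samples |
|---|---|
| $\nu\le\theta^3$ | $\theta^{-2}\log N$ |
| $\theta^3\le\nu\le\theta$ | $\nu\theta^{-5}\log N$ |
| $\nu\ge\theta$ | $\theta^{-4}\log N$ |

Only in the first regime can the weights themselves be tracked to accuracy of order $\theta$.

**(R3)** Under fast variation, no sample bound can be polynomial in the in-degree and $1/\theta$.

**(R4)** The graph is not identifiable if the innovation variances vary freely or if the weights may depend on the data.

Several ingredients have precedents. Removing unknown slopes by looking at regressors near zero resembles the use of "stayers" in panel data [10]. Neighborhoods are selected by conditional variance in [11], and by growing and pruning a candidate set in [12]. High moments isolate extreme variances in [13]. The exponent four is familiar from symmetric mixtures of regressions [14].

Sec. II states the problem, Sec. III presents the algorithms, Sec. IV gives the results, and Sec. V concludes. Proofs are in the appendices.

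**Notation.** $[N]=\{1,\dots,N\}$, and $|\cdot|$ denotes Euclidean norm or cardinality. Positive constants $c,C$, and those in $O(\cdot)$, depend only on the parameters $d,\kappa$ of Sec. IV and may change from line to line. The symbol $\tilde O$ also hides a factor $\log^C(1/\theta)$. It never hides dependence on $N$.

## II. Preliminaries

### A. Time-Varying Causality Graphs

For $j=(n',p)$, write $g_j[t]=y_{n'}[t-p]$, and let $g_S$ collect these variables over a set $S$. With $\mathcal J=[N]\times[P]$, the model is

$$y_n[t]=\sum_{j\in\mathcal J}a_{n,j}[t]\,g_j[t]+u_n[t],\qquad n\in[N],\ t\in\mathbb Z.\tag{1}$$

Stacking all nodes and times gives $\mathbf y=\mathbf A\mathbf y+\mathbf u$.

A *segment* consists of the samples $t=1,\dots,T$, where $T\ge4P$. Unless stated otherwise, $\langle\cdot\rangle$ is the average over $2P<t\le T$. The *strength* of edge $(n,j)$ is $\bar a_{n,j}=\langle a_{n,j}^2\rangle^{1/2}$. For $0<\theta\le1/8$, an estimate $\hat{\mathcal E}$ is *$\theta$-correct* if

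$$\{(n,j):\bar a_{n,j}\ge\theta\}\subseteq\hat{\mathcal E}\subseteq\{(n,j):\bar a_{n,j}>0\}.$$

When all nonzero strengths are at least $\theta$, this means exact recovery of the graph and its lags.

### B. Why Second and Fourth Moments Do Not Suffice

If the weights have independent random signs, the best predictor of every sample is zero. Least-squares criteria therefore favor the empty graph.

One might correlate $y_n^2$ with $g_j^2$ instead. But the variance of $g_j$ is set by other time-varying weights. Unconnected nodes whose weights rise and fall together have correlated energies, and opposite profiles can cancel the correlation created by a true edge. Removing this confounding is the main difficulty.

## III. Online Topology Identification

In this section, $d$ bounds the in-degree and $B$ bounds the covariance spectrum. The integers $k,K,\ell,m$, the constants $c_0,c_2$, and the accuracy $\eta=c\theta^2$ are fixed in the appendices.

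### A. Gated Moments and Candidate Trees

An input equal to zero has no effect, whatever its weight. This motivates conditioning on $g_D[t]=0$ for a small set $D$. Let $\omega_D[t]$ be the density of $g_D[t]$ at the origin, with $\omega_\emptyset=1$. For a polynomial $f(y_n,g_j)$, $j\notin D$, define the weighted average and the *gated moment*

$$\langle x\rangle_D=\frac{\langle\omega_Dx\rangle}{\langle\omega_D\rangle},\qquad M_D[f]=\big\langle\mathbb E[f\mid g_D=0]\big\rangle_D.$$

The gated moment is estimated with the sinc kernel [15]:

$$F_{D,f}[t]=f(\check y_n[t],\check g_j[t])\prod_{i\in D}\frac{\sin(\Lambda g_i[t])}{\pi g_i[t]},\qquad \hat M_D[f]=\frac{\langle F_{D,f}\rangle}{\langle F_{D,1}\rangle}.$$

Here $\Lambda=C\sqrt{\log(1/\eta)}$, and the check denotes clipping to $[-\Lambda,\Lambda]$. For a given node $n$, write $V_S=M_S[y_n^2]$ and $\hat V_S=\hat M_S[y_n^2]$.

The quantity $V_S$ is smallest when $S$ contains all parents of $n$. Exhaustive minimization would examine about $(NP)^d$ sets per node, so a small search tree is used instead. Given a rule that assigns a list of indices to each set, *growing a tree* means starting from $\emptyset$ and giving each $S$ with $|S|<d$ the children $S\cup\{j\}$, for the indices $j\notin S$ in its list.

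### B. Identification at Any Speed

For even $k$, let

$$h_z(y)=\sum_{i=0}^k\binom ki\frac{(-z)^{k-i}y^{2i}}{(2i-1)!!},$$

so that $\mathbb E\,h_z(Y)=(v-z)^k$ for $Y\sim\mathcal N(0,v)$.

**Procedure 1.** Carry out each step for all nodes $n$.

1. *Anchors.* In this step only, average over $P<t\le T$. For each $z=\hat V_S-2^i\eta$ with $i\ge0$ and $2^i\eta\le4B$, put in the list of $S$ the $K$ indices $j\in\mathcal J\setminus S$ with the largest
$$\hat X_j=\hat M_S[h_z(y_n)(g_j^2-B)].$$
Grow the tree. Let $D_n$ minimize $\hat V_S+|\hat M_S[h_{\hat V_S}(y_n)]|^{1/k}$ over it, and set $\hat\sigma_n^2=\hat V_{D_n}$.

2. *Remaining edges.* For $j=(n',p)$, let $D(j)=\{(n'',p+p'):(n'',p')\in D_{n'}\}$. Let $S^+\supseteq S$ contain the indices of $\mathcal J$ reachable from $S$ in at most $\ell$ moves from an index $i$ to an element of $D(i)$. The list of $S$ consists of $S^+$ and the $K$ indices $j=(n',p)\in\mathcal J\setminus S^+$ with the largest
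$$\hat Y_j=\hat M_{S\cup D(j)}[(y_n^2-\hat V_S)(g_j^2-\hat\sigma_{n'}^2)].$$
Grow a new tree, and let $\hat S$ minimize $\hat V_S$ over it.

3. *Pruning.* Report $(n,j)$ if $j\in\hat S$ and $\hat V_{\hat S\setminus\{j\}}-\hat V_{\hat S}\ge c_0\theta^2$.

In Step 1, subtracting $B$ makes all confounding nonpositive, and the high degree lets a true parent overcome it. This step controls the large weights, but it would need order $\theta^{-4k}$ samples to see an edge that is always weak. Step 2 uses the anchors of the *source* node. Gating them reduces $g_j$ almost to its own innovation, whose variance does not change over time.

### C. Identification under Bounded Drift

Suppose the weights move by at most $\nu$ per sample, and set $r=\lfloor\min\{c_2\theta/\nu,\theta^{-2}\}\rfloor$.

**Procedure 2.** If $r<CP\log(1/\theta)$, run Procedure 1. Otherwise split $(2P,T]$ into $L$ blocks, each made of $m$ sub-blocks of length $r$, and do the following for each node.

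1. Let $U_{b,i}$ be the average of $F_{S,y_ng_j}$ over sub-block $i$ of block $b$. The list of $S$ consists of the $K$ indices $j\notin S$ with the largest
$$\hat Q_j=\frac1{Lm^2}\sum_b\sum_{|i-i'|\ge2}U_{b,i}U_{b,i'}.$$

2. Grow the tree, and let $\hat S$ minimize $W_S=\max_{j\notin S}\hat Q_j$ over it. An empty maximum is zero.

3. Report $(n,j)$ if $j\in\hat S$ and $W_{\hat S\setminus\{j\}}\ge c_0\theta^2$.

Both procedures run online by processing one segment while recording the next. Their memory and cost per update do not grow with time.

## IV. Theoretical Results

Fix $d\ge1$ and $\kappa\ge2$. The following assumptions are used.

- **A1.** *Innovations:* the $u_n[t]\sim\mathcal N(0,\sigma_n^2)$ are independent, with unknown $\sigma_n^2\in[1,\kappa]$.
- **A2.** *Stability:* the weights are deterministic, and $\|\mathbf A\|\le1-1/\kappa$ as an operator on $\ell^2$.
- **A3.** *Sparsity:* each set $\mathcal P(n)=\{j:a_{n,j}[t]\ne0\text{ for some }t\in[T]\}$ has at most $d$ elements.
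- **A4.** *Drift:* $|a_n[t]-a_n[t-1]|\le\nu$ for $1<t\le T$, where $a_n=(a_{n,j})_j$.

A2 holds if the lag matrices satisfy $\sum_p\sup_t\|A_p[t]\|_2\le1-1/\kappa$. For $P=1$, it is the stability condition of [4]. Random weights independent of the innovations are covered by conditioning. A4 is vacuous for $\nu=2$. Throughout, $B=\kappa^3$ and $0<\delta\le1/3$.

### A. Recovery and Tracking at Any Speed

**Theorem 1.** *Under A1–A3, Procedure 1 is $\theta$-correct with probability at least $1-\delta$ whenever*

$$T\ge4P+C\theta^{-4}\log^C(1/\theta)\log(NP/\delta).$$

*Run online, it uses $\tilde O(N^2P)$ operations per sample and stores $\tilde O(NT)$ numbers.*

*Proof:* See Appendices A and B.

**Corollary 1.** *Assume A1 and A2, and let the graph change $m_0$ times during $T_0$ samples. Take $T$ as in Theorem 1, with $\delta/T_0$ in place of $\delta$. Suppose that on every segment without a change, A3 holds and every edge has strength at least $\theta$. Then, with probability at least $1-\delta$, the online estimate equals the current graph at all but $3T(m_0+1)$ instants.*

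*Proof:* After the first $2T$ samples, the current estimate comes from a segment within the last $3T$ samples. Apply Theorem 1 and a union bound over segments. ∎

The error count thus depends on the number of topology changes and not on the path length of the weights.

### B. The Optimal Sample Size at Every Speed

Let $T^*$ be the smallest $T\ge4P$ for which some estimator is $\theta$-correct with probability at least $2/3$ in every model satisfying A1–A4. Define

$$\Psi=\theta^{-2}+\theta^{-4}\min\{1,\nu/\theta\}.$$

**Theorem 2.** *Under A1–A4, Procedure 2 is $\theta$-correct with probability at least $1-\delta$ for a segment length $T=\tilde O(\Psi)\log(N/\delta)$, where the constant may also depend on $P$. It uses $\tilde O(N^2P)$ operations per sample.*

*Proof:* See Appendix C.

**Theorem 3.** *For $N\ge5$, $T^*\ge c\,\Psi\log(NP)$.*

*Proof:* See Appendix D.

These two theorems establish (R2). In the example of Appendix D, reversing the sign of the weight around a given instant changes the law of the data by a Kullback–Leibler (KL) divergence of $O(\theta^2+\theta^3/\nu)$. Hence, for small $\theta$ and $\nu\gg\theta^3$, even the current sign of a weight cannot be determined, although the graph can.

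### C. Limits of Identification

For constant coefficients, a thresholded lasso needs a number of samples polynomial in $d$, $1/\theta$ and $\log N$ [3]. This fails under fast variation.

**Theorem 4.** *Let $P=1$, $\kappa=\nu=2$, $N=2d$ and $\theta=1/d$. For all sufficiently large $d$, $T^*\ge\exp(d^{1/20}/2)$.*

*Proof:* See Appendix E.

**Theorem 5.** *Let $P=1$, $N=3$, $d=\kappa=\nu=2$, and let $\theta$ be a sufficiently small absolute constant. Then $T^*=\infty$ if either (a) the innovation variances may vary over time within $[1,2]$, or (b) the weights may depend on past samples.*

*Proof:* See Appendix F.

## V. Conclusions

Slow variation is needed to track the weights of a VAR network, but not to track its graph. For bounded in-degree, unrestricted variation changes the optimal sample size from order $\theta^{-2}\log N$ to order $\theta^{-4}\log N$, up to powers of $\log(1/\theta)$. The whole range is attained online.

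The constants are large and have not been optimized. Their exact growth in $d$, which Theorem 4 shows to be superpolynomial, remains open. So do the logarithmic factors in $1/\theta$ and the case of correlated or non-Gaussian innovations.

## Appendix A: Basic Estimates

By A2, $\mathbf H=(\mathbf I-\mathbf A)^{-1}$ satisfies $\|\mathbf H\|\le\kappa$ and $\|\mathbf H^{-1}\|\le2$. Every covariance matrix of distinct entries of $\mathbf y=\mathbf H\mathbf u$ therefore has spectrum in $[1/4,B]$, and so do its Schur complements. In particular, $c\le\omega_D\le C$ for $|D|\le2d$. Thus $\langle x\rangle_D$ and $\langle x\rangle$ are comparable for $x\ge0$.

Fix $n$, $t\in[T]$ and $S\subseteq\mathcal J$ with $|S|\le d$. Let $a=(a_{n,j}[t])_{j\notin S}$, which is supported on $R=\mathcal P(n)\setminus S$. Let $\Gamma$ be the conditional covariance of $g_{\mathcal J\setminus S}$ given $g_S$. Put

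$$\mu_S=|a|^2,\qquad e=e_S=a^\top\Gamma a,\qquad \gamma_j=(\Gamma a)_j.$$

Then $\operatorname{Var}(y_n\mid g_S)=\sigma_n^2+e$ and $\operatorname{Cov}(y_n,g_j\mid g_S)=\gamma_j$. Moreover,

$$\frac{\mu_S}4\le e\le B\mu_S\le B,\qquad \frac e4\le\sum_{j\in R}\gamma_j^2\le\sum_{j\notin S}\gamma_j^2\le Be.\tag{2}$$

The lower bound on the sum follows from $e=a^\top\gamma\le2\sqrt e\,|\gamma_R|$.

We use Gaussian concentration in the following form [16]. If $\xi$ is standard Gaussian and $\phi$ is locally Lipschitz, then for $q\ge2$,

$$\|\phi(\xi)-\mathbb E\phi(\xi)\|_{L^q}\le C\sqrt q\,\big\||\nabla\phi(\xi)|\big\|_{L^q}.\tag{3}$$

Write the segment as a linear image, of norm at most $\sqrt B$, of such a vector $\xi$.

**Lemma 1.** *Let $|D|\le2d$, and let $f$ be a monomial of degree at most $2k+2$. Then $|F_{D,f}|\le C\Lambda^C$, and the map $\xi\mapsto(F_{D,f}[t])_t$ is $C\Lambda^C$-Lipschitz in Euclidean norm. Also,*

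$$\big|\mathbb EF_{D,f}[t]-\omega_D[t]\,\mathbb E[f\mid g_D[t]=0]\big|\le C\Lambda^Ce^{-c\Lambda^2}.$$

*Proof:* Each $F_{D,f}[t]$ is a function of at most $2d+2$ variables, with size and Lipschitz constant at most $C\Lambda^C$. Each variable enters at most $2d+2$ of these functions. This proves the first two claims.

By Cauchy–Schwarz, removing the clipping changes the expectation by at most $C\Lambda^{2d}e^{-c\Lambda^2}$. Let $\psi(x)$ be the density of $g_D$ at $x$ times $\mathbb E[f\mid g_D=x]$. It is a Gaussian density times a polynomial with bounded coefficients, so its Fourier transform obeys $|\hat\psi(\zeta)|\le C(1+|\zeta|)^{2k+2}e^{-|\zeta|^2/8}$. The unclipped expectation equals $(2\pi)^{-|D|}\int_{[-\Lambda,\Lambda]^D}\hat\psi$. The same integral over the whole space equals $\psi(0)$. ∎

Apply (3) with $q=C\log(NP/\delta)$, then Markov's inequality and a union bound over at most $C(2NP)^{2d+2}$ choices. Under the hypothesis of Theorem 1, with probability at least $1-\delta$,

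$$|\hat M_D[f]-M_D[f]|\le\eta\tag{4}$$

for all monomials and sets that Procedure 1 could use, on both averaging windows. The error is then $O(\eta)$ for polynomials with bounded coefficients, even data-dependent ones.

## Appendix B: Proof of Theorem 1

Work on the event (4). Fix an even $k\ge16dB$ and a large constant $K$. The remaining parameters are chosen in this order:

1. $\tau$, a small constant multiple of $\theta^2$;
2. a small constant $\varepsilon$, and then a large constant $\ell$;
3. $\tau_1$, a small constant multiple of $\tau$;
4. $\eta$, a small constant multiple of $\tau_1$.

Constants in this appendix do not depend on these choices unless a subscript says so.

### 1) The anchors

In this part, all averages are over $(P,T]$, and $\|x\|_S=\langle|x|^k\rangle_S^{1/k}$.

**Lemma 2.** *For every $n$, $\langle\mu_{D_n}^k\rangle\le C\tau_1$ and $|\hat\sigma_n^2-\sigma_n^2|\le10\tau_1^{1/k}$.*

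*Proof:* Let $S\subseteq\mathcal P(n)$ satisfy $\|e\|_S^k\ge\tau_1$. We first show that its list meets $R$.

Put $\bar e=\langle e\rangle_S$. Choose $i$ with $\bar e+\eta\le2^i\eta<2(\bar e+\eta)$, and let $z=\hat V_S-2^i\eta$. By (4), $\Delta=\sigma_n^2-z$ lies in $[0,\bar e+3\eta]$.

Set $x=e+\Delta$. Then $\|x\|_S\ge\bar e+\Delta\ge2\Delta-3\eta$, and $\|x\|_S\ge\tau_1^{1/k}\ge6\eta$. Hence $\Delta\le\frac34\|x\|_S$. Writing $Z=\|x\|_S^k\ge\tau_1$, we obtain

$$\langle ex^{k-1}\rangle_S=Z-\Delta\langle x^{k-1}\rangle_S\in[Z/4,Z].$$

For a centered Gaussian pair $(Y,G)$ with variances $v,s$ and covariance $\gamma$, integration by parts gives

$$\mathbb E[h_z(Y)G^2]=s(v-z)^k+2k\gamma^2(v-z)^{k-1}.$$

The population version of $\hat X_j$ is therefore

$$X_j=\big\langle2k\gamma_j^2x^{k-1}-(B-\Gamma_{jj})x^k\big\rangle_S.$$

By (2),

$$\sum_{j\in R}X_j\ge(k/8-dB)Z\ge dZ,\qquad\sum_{j\notin S}\max\{X_j,0\}\le2kBZ.$$

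So some $j\in R$ has $X_j\ge Z$. The estimation errors are at most $C\eta\le Z/4$. Every index ranked at least as high as $j$ thus has population value at least $Z/2$. There are at most $4kB\le K$ such indices, so $j$ is listed.

Since $e=0$ for $S=\mathcal P(n)$, induction shows that the tree contains a set with $\|e\|_S<\tau_1^{1/k}$.

For any $S$ in the tree, the score minimized in Step 1 is within $3\tau_1^{1/k}$ of $\sigma_n^2+\bar e+\|e-\bar e\|_S$. Also,

$$\|e\|_S\le\bar e+\|e-\bar e\|_S\le3\|e\|_S.$$

The minimizer therefore satisfies $\|e_{D_n}\|_{D_n}\le9\tau_1^{1/k}$. Both claims follow from (2) and (4). ∎

### 2) Gating the anchors exposes the innovation

Averages are now over $(2P,T]$. Fix $n$ and $S$ with $|S|\le d$. For $j=(n',p)\in\mathcal J\setminus S^+$, let $D=S\cup D(j)$ and $\zeta_j=u_{n'}[t-p]$. Let $\Pi_D$ be the orthogonal projection in $L^2$ onto the span of $g_D$. Write

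$$g_j-\Pi_Dg_j=\zeta_j+r_j,\qquad\rho_j[t]=\|r_j\|_{L^2}.$$

**Lemma 3.** *For all $t\in(2P,T]$, $\|\Pi_S\zeta_j\|_{L^2}\le\rho_j\le C$. The fraction of these times with $\rho_j>\varepsilon$ is at most $C_\varepsilon\tau_1$.*

*Proof:* For $i=(n'',p')\in\mathcal J$, let $\tilde\mu_i[t]$ be the squared norm of the weights of node $n''$ outside $D_{n''}$ at time $t-p'$. Since $t-p'\in(P,T]$ and $T\ge4P$, Lemma 2 gives $\langle\tilde\mu_i^k\rangle\le C\tau_1$.

Let $w_j$ be the contribution of the non-anchor inputs to $g_j$ in (1). Then

$$r_j=-\Pi_D\zeta_j+(I-\Pi_D)w_j.$$

The two terms are orthogonal and $S\subseteq D$, which proves the first claim. The second term has norm at most $\sqrt{B\tilde\mu_j}$.

Let $H_{ij}$ be the entry of $\mathbf H$ linking $g_i[t]$ to $\zeta_j$. The variables in $D(j)$ precede $\zeta_j$ and are independent of it. Hence

$$\|\Pi_D\zeta_j\|_{L^2}\le2\,|\operatorname{Cov}(g_S,\zeta_j)|\le C\max_{i\in S}|H_{ij}|.$$

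Expand $\mathbf H=\sum_{s\ge0}\mathbf A^s$. The terms with $s>\ell$ contribute at most $\kappa(1-1/\kappa)^\ell$ to $H_{ij}$. By A3, the other terms involve at most $\ell d^\ell$ paths from $i$ back to $j$. Since $j\notin S^+$, each such path has a first non-anchor move, and that move starts in $S^+$. All weights have modulus at most one. Therefore

$$\rho_j\le C(1-1/\kappa)^\ell+C\ell d^\ell\max_{i\in S^+\cup\{j\}}\sqrt{\tilde\mu_i}.$$

Choose $\ell$ so that the first term is at most $\varepsilon/2$. Since $|S^+|\le C_\varepsilon$, Markov's inequality applied to each $\tilde\mu_i^k$ finishes the proof. ∎

### 3) The second tree

**Lemma 4.** *If $S\subseteq\mathcal P(n)$ and $\langle e_S\rangle\ge\tau$, then the list of $S$ in Step 2 meets $R$.*

*Proof:* We may assume $R\cap S^+=\emptyset$. By Lemma 3 and the choice of $\tau_1$, every $j\notin S^+$ satisfies

$$\langle\rho_j\rangle\le2\varepsilon,\qquad\langle\rho_je\rangle\le2\varepsilon\langle e\rangle.\tag{5}$$

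Let $w=\sum_{i\in R}a_ig_i$, $w_\perp=w-\Pi_Sw$ and $b_j=\operatorname{Cov}(w_\perp,\zeta_j)$. The $\zeta_j$ are independent and $\operatorname{Var}w_\perp=e$, so Bessel's inequality gives

$$\sum_jb_j^2\le\kappa e.\tag{6}$$

Let $v',s',\gamma'$ be the variances and covariance of $(y_n,g_j)$ given $g_D$. The population version of $\hat Y_j$ is

$$\big\langle2\gamma'^2+(v'-\hat V_S)(s'-\hat\sigma_{n'}^2)\big\rangle_D.$$

The variable $\zeta_j+r_j$ is orthogonal to $g_S$ and to $u_n[t]$. Thus $\gamma'=\operatorname{Cov}(w_\perp,\zeta_j+r_j)$, and $\gamma'^2=b_j^2+O(\rho_je)$.

Since $S\subseteq D$, we have $0\le v'-\sigma_n^2\le e$, and so $|v'-\hat V_S|\le e+C\langle e\rangle$. Since $s'=\|\zeta_j+r_j\|_{L^2}^2$, Lemma 2 gives $|s'-\hat\sigma_{n'}^2|\le C\rho_j+\varepsilon$. Combining these bounds with (4) and (5),

$$\hat Y_j=2\langle b_j^2\rangle_D+O(\varepsilon\langle e\rangle).\tag{7}$$

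It remains to find a parent with large $b_j$. Extend $a$ by zeros to all nodes and times, and put $x=\mathbf Ha$. Then

$$2a^\top x-|a|^2=|x|^2-|\mathbf Ax|^2\ge0.$$

Hence the principal submatrix $H_{RR}$ satisfies $|H_{RR}^\top a|\ge|a|/2$. For $j=(n',p)\in R$,

$$b_j=\sigma_{n'}^2(H_{RR}^\top a)_j-\operatorname{Cov}(w,\Pi_S\zeta_j).$$

The last term is $O(\rho_j\sqrt e)$ by (2) and Lemma 3. Using (5),

$$\sum_{j\in R}\langle b_j^2\rangle\ge\Big(\frac1{4B}-C\varepsilon\Big)\langle e\rangle.$$

For small $\varepsilon$, (7) now gives $\hat Y_j\ge c\langle e\rangle$ for some $j\in R$. By (7) again, every index $i$ ranked at least as high has $\langle b_i^2\rangle\ge c\langle e\rangle$. By (6), there are at most $\kappa/c\le K$ such indices. ∎

### 4) Pruning and cost

By Lemma 4, the second tree contains a set with $\langle e_S\rangle<\tau$. By (2), there is a constant $c_*$ such that

$$c_*\sum_{j\notin S}\bar a_{n,j}^2\le V_S-\sigma_n^2\le C\sum_{j\notin S}\bar a_{n,j}^2.$$

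Consequently $|\hat V_{\hat S}-\sigma_n^2|\le C\tau$ and $\sum_{j\notin\hat S}\bar a_{n,j}^2\le C\tau<\theta^2$.

An edge of strength at least $\theta$ therefore belongs to $\hat S$, and its pruning statistic is at least $c_*\theta^2-C\tau$. An element of $\hat S$ with zero strength has statistic at most $C\tau$. The choice $c_0=c_*/2$ separates the two cases.

Each node examines $\tilde O(1)$ sets, and each set costs $\tilde O(NPT)$ operations. Spreading the total over $T$ samples gives the stated cost. The two stored segments dominate the memory. ∎

## Appendix C: Proof of Theorem 2

If $r<CP\log(1/\theta)$, then $\theta^{-4}\le CP\log(1/\theta)\Psi$, and Theorem 1 applies. Otherwise take $T-2P$ to be a multiple of $mr$. Choose a small constant $\varepsilon$, then $\tau$ as a small multiple of $\theta^2$, then $m$ large, and finally $c_2$ and $\eta/\tau$ small.

*Population values.* Fix $n$ and $|S|\le d$, and put $\bar\mu=\langle\mu_S\rangle$. Let $x_{b,j}$ be the average of $\omega_S\gamma_j$ over block $b$, and let $Q_j=L^{-1}\sum_bx_{b,j}^2$.

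Within a block, $a[t]$ stays within $mr\nu$ of its initial value $\alpha_b$. Hence $(x_{b,j})_{j\in R}=G_b\alpha_b+O(mr\nu)$, where $G_b\succeq cI$ is the block average of $\omega_S\Gamma_{RR}$. Together with (2) and Jensen's inequality, this gives

$$\sum_{j\notin S}Q_j\le C\bar\mu,\qquad\sum_{j\in R}Q_j\ge c\bar\mu-C(mr\nu)^2\ge c\bar\mu-\varepsilon\tau.\tag{8}$$

*Bias.* Write $F=F_{S,y_ng_j}$, and let $t'\ge t+r$. Setting all innovations up to time $t$ to zero makes $F[t']$ independent of the original $F[t]$. This changes each argument of $F[t']$ by at most $C(1-1/\kappa)^{r/P}$ in $L^2$, because only paths with at least $r/P-1$ edges are affected. Since $F$ is bounded and Lipschitz, $|\operatorname{Cov}(F[t],F[t'])|\le\eta$.

By (2), the omitted products with $|i-i'|\le1$ contribute $O(\bar\mu/m)$ to $Q_j$. Lemma 1 therefore gives $\mathbb E\hat Q_j=Q_j+O(\bar\mu/m+\eta)$.

*Fluctuations.* Let $|U|_*$ be the root mean square of all the $U_{b,i}$. By Lemma 1, the map $\xi\mapsto U$ is $\lambda$-Lipschitz in this norm, where $\lambda=C\Lambda^C/\sqrt T$. The statistic $\hat Q_j$ is a quadratic form of norm at most one with respect to $|\cdot|_*$, so $|\nabla\hat Q_j|\le2\lambda|U|_*$.

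By (3), $\operatorname{Var}U_{b,i}\le C\Lambda^C/r$. Applying (3) first to $|U|_*$ and then to $\hat Q_j$ yields

$$\|\hat Q_j-\mathbb E\hat Q_j\|_{L^q}\le C\lambda\sqrt q\,\Big(\sqrt{\bar\mu}+\eta+\frac{\Lambda^C}{\sqrt r}+\lambda\sqrt q\Big).$$

Take $q=C\log(NP/\delta)$ and $T\ge C\Lambda^Cq(\theta^{-2}+\theta^{-4}/r)$, which is of the claimed order. With probability at least $1-\delta$, for all $n,S,j$,

$$|\hat Q_j-Q_j|\le\varepsilon(\bar\mu+\tau).\tag{9}$$

*Search.* If $\bar\mu\ge\tau$, then (8) and (9) give some $j\in R$ with $\hat Q_j\ge c\bar\mu$. They also show that at most a constant number $K$ of indices rank as high. So the tree contains a set with $\bar\mu<\tau$.

For every $S$, the same inequalities give $c\bar\mu-\tau\le W_S\le C(\bar\mu+\tau)$. Hence $\langle\mu_{\hat S}\rangle\le C\tau$. An edge of strength at least $\theta$ belongs to $\hat S$ and has $W_{\hat S\setminus\{j\}}\ge c\theta^2-\tau$. An element of zero strength has $W_{\hat S\setminus\{j\}}\le C\tau$. A suitable $c_0$ separates the two cases. The cost is bounded as in Appendix B. ∎

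## Appendix D: Proof of Theorem 3

Let all innovation variances equal one. The only edge enters node 1 from an index $j=(n',p)$ drawn uniformly among those with $n'\ne1$. Let $\mathbb P_j$ be the resulting law. By Fano's inequality, success with probability $2/3$ requires

$$\max_j\mathrm{KL}(\mathbb P_j\|\mathbb Q)\ge c\log(NP)$$

for any reference law $\mathbb Q$. Revealing additional samples can only increase these divergences.

First take the constant weight $\theta$, and let $\mathbb Q$ be white noise. The divergence is at most $T\theta^2/2$, so $T\ge c\theta^{-2}\log(NP)$.

Next let $r=\lceil4\theta/\nu\rceil$. We may assume $r\le c'\theta^{-2}$ for a small constant $c'$, since otherwise $\Psi=O(\theta^{-2})$. The first bound then gives $T-2P\ge2r$. Let

$$\phi[t]=(4\theta/r)\operatorname{dist}(t-2P,\,2r\mathbb Z).$$

Take the weight to be $\pm\phi[t]$, with an independent fair sign between each two consecutive zeros of $\phi$. Every realization satisfies A1–A4. Full periods cover at least half of $(2P,T]$ and have mean square at least $16\theta^2/3$, so the strength is at least $\theta$.

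Under $\mathbb Q$, let all variables be independent, with $y_1[t]\sim\mathcal N(0,1+\phi[t]^2)$ and the others standard. Given the sign, the pair $(y_1[t],g_j[t])$ has correlation $\pm\sqrt{s_t}$ under $\mathbb P_j$, where $s_t=\phi[t]^2/(1+\phi[t]^2)$.

Relative to the product of their common marginals, the likelihood ratios of two bivariate normal laws with correlations $\rho,\rho'$ have inner product $(1-\rho\rho')^{-1}$. Over one period, $s=\sum_ts_t\le32r\theta^2\le1/2$. The $\chi^2$-divergence of that period is thus

$$\frac12\prod_t(1-s_t)^{-1}+\frac12\prod_t(1+s_t)^{-1}-1\le\frac{s^2}{1-s^2}.$$

The periods are independent, so $\mathrm{KL}(\mathbb P_j\|\mathbb Q)\le CTr\theta^4$. Since $1/r\ge\frac15\min\{1,\nu/\theta\}$, the theorem follows. ∎

## Appendix E: Proof of Theorem 4

The weights cannot depend on the data. The construction nevertheless lets them compensate almost exactly for the energy of the driving nodes. In this appendix, constants are absolute and

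$$q=d^{1/20},\qquad\beta=q^{-4},\qquad w_1=q^{-2},\qquad w_2=q^{-6}.$$

**Lemma 5.** *For large $d$, there is a probability density $f$ on $[1/2,2]^2$ with the following property. Let $(X,L)\sim f$, $\rho\sim\mathcal N(1,w_2^2)$ and $\chi\sim\chi_d^2/d$ be independent, and put $E=(1+\beta X\rho)\chi$. Then $(E,EL)$ is within $Ce^{-q}$ in total variation of $\mathcal N(1+\beta,\beta^2w_1^2)\otimes\mathcal N(1,w_2^2)$.*

*Proof:* Write $E=1+\beta X'$. Then $X'=\alpha X+\gamma$, with $\alpha=\chi\rho$ and $\gamma=(\chi-1)/\beta$. Condition on $|\chi-1|\le q^{-9}$ and $|\rho-1|\le q^{-5}$, which costs $Ce^{-cq^2}$ in total variation. Now $|\alpha-1|$ and $|\gamma|$ are at most $Cq^{-5}$. The density of $(X',L)$ is

$$\mathcal Kf(x,l)=\mathbb E\big[\alpha^{-1}f((x-\gamma)/\alpha,\,l)\big].$$

Let $\varphi_i$ be the $\mathcal N(0,w_i^2)$ density. The desired density of $(X',L)$ is

$$F(x,l)=\varphi_1(x-1)\,\varphi_2((1+\beta x)l-1)\,|1+\beta x|.$$

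Define $\Omega_s=\{|x-1|\le sqw_1,\ |(1+\beta x)l-1|\le sqw_2\}$. Then $\Omega_2\subset[1/2,2]^2$, and $F$ has mass at most $Ce^{-cq^2}$ outside $\Omega_{1/2}$.

Fix $(x,l)\in\Omega_2$. The function $F(\cdot,l)$ extends analytically to the complex disc of radius $q^{-3}$ about $x$. On this disc its modulus is at most $CF(x,l)$, because both standardized Gaussian arguments start with modulus at most $2q$ and move by at most $2/q$.

The operator $\mathcal K$ moves arguments by at most $Cq^{-5}$. By Cauchy's estimate, applying $I-\mathcal K$ while shrinking the radius by $q^{-4}$ multiplies the supremum by at most $C/q$. Hence, on $\Omega_2$,

$$|(I-\mathcal K)^iF|\le C(C/q)^iF,\qquad i\le i_0=\lfloor q\rfloor.$$

Let $f_0=\mathbf 1_{\Omega_2}\sum_{i<i_0}(I-\mathcal K)^iF$. It lies between $F/2$ and $2F$ on $\Omega_2$.

The inverse affine maps send $\Omega_1$ into $\Omega_2$, so $\mathcal Kf_0=F-(I-\mathcal K)^{i_0}F$ on $\Omega_1$. The forward maps send $\Omega_{1/2}$ into $\Omega_1$, so $\mathcal Kf_0$ has mass at most $Ce^{-cq^2}$ outside $\Omega_1$. Therefore $\|\mathcal Kf_0-F\|_1\le e^{-q}$. Since $\mathcal K$ preserves mass, normalizing $f_0$ proves the lemma. ∎

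Split the nodes into two groups $z^1,z^2\in\mathbb R^d$, with unit innovation variances. For a permutation $\pi$ of $\{1,2\}$ and $1\le t\le T$, let

$$z^i[t]=\sqrt{\beta X_t^iL_{t-1}^{\pi(i)}/d}\;G_t^i\,z^{\pi(i)}[t-1]+u^i[t].$$

The weights vanish at all other times. The matrices $G_t^i$ have standard Gaussian entries, and the pairs $(X_t^i,L_t^i)$ have density $f$. The variables $L_0^i$ are $\mathcal N(1,w_2^2)$ conditioned on $[1/2,2]$. All of these are independent of each other and of the innovations.

Put $E_t^i=|z^i[t]|^2/d$ and $\rho_t^i=E_t^iL_t^i$. After integrating out $G_t^i$, the direction of $z^i[t]$ is uniform and independent of the other variables up to time $t$. Moreover,

$$E_t^i=(1+\beta X_t^i\rho_{t-1}^{\pi(i)})\chi_t^i,$$

where $\chi_t^i\sim\chi_d^2/d$ is fresh.

The independent variables $\rho_0^i$ are each within $O(d^{-1/2}/w_2)=o(1)$ of $\mathcal N(1,w_2^2)$ in total variation. Consider the joint law of the directions and energies at times $1,\dots,t$ together with $(\rho_t^1,\rho_t^2)$. By Lemma 5 and induction, it is within $o(1)+Cte^{-q}$ of a product law that does not depend on $\pi$. For $T\le e^{q/2}$, the two laws of the data are therefore at distance $o(1)$.

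With probability at least $1-2Te^{-d/2}$, all $\|G_t^i\|\le3\sqrt d$. On this event $\|\mathbf A\|\le6\sqrt\beta\le1/2$, so A1–A4 hold.

Fix an edge inside group 1. It is absent when $\pi$ is the swap. When $\pi$ is the identity, its squared strength is at least $d^{-6/5}/4$ times an average of independent squared standard normals. This exceeds $d^{-2}$ with probability $1-o(1)$. A successful estimator would thus report the edge with probability at least $2/3-o(1)$ under one law and at most $1/3+o(1)$ under the other. This is a contradiction. ∎

## Appendix F: Proof of Theorem 5

(a) Let node 3 be isolated, and let the $\phi_t$ be independent uniform angles. Given the angles, let the pairs $(y_1[t-1],y_2[t])$ be independent centered Gaussians with covariance either

$$\Sigma_t=\frac32I+\frac14\begin{pmatrix}\cos\phi_t&\sin\phi_t\\ \sin\phi_t&-\cos\phi_t\end{pmatrix}\qquad\text{or}\qquad\Sigma_t'=\Big(\frac32+\frac14\cos\phi_t\Big)I.$$

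For every vector $v$, the variables $v^\top\Sigma_tv$ and $v^\top\Sigma_t'v$ have the same law. The two mixtures have equal characteristic functions and hence coincide.

Both are VAR models with innovation variances in $[5/4,7/4]$. The second has no edge. The first has an edge whose weight has modulus between $|\sin\phi_t|/7$ and $1/5$. For a small absolute $\theta$, its strength is at least $\theta$ with probability at least $0.9$, for every $T$. A successful estimator would have to report this edge with probability both at least $0.6$ and at most $1/3$.

(b) Let nodes 1 and 2 be white noise, and put $g=(y_1[t-1],y_2[t-1])$. Give node 3 the weights $(-g_2,g_1)/(2|g|)$. One of its two edges has strength at least $1/\sqrt8$. Yet $y_3=u_3$, exactly as in the empty graph. ∎
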